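# Semiconvergence and Noise Suppression for Projected SIRT Algorithms with Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much noise is removed when SIRT iterates are projected onto nonnegativity or box constraints in every step. The noise is white and Gaussian, the exact data are consistent, and the relaxation parameters are fixed in advance within the usual interval. For matrices of any rank that satisfy Sobolev smoothing estimates, we bound the noise error, up to a cross term with the iteration error, by counting the dyadic cubes on which the exact image is not pinned to one bound. For parallel-beam tomography, and images of bounded variation whose free values keep away from the bounds, we find the noise error to leading order in explicit ranges of the iteration number. Where a bound is active, projection in every step removes asymptotically all the noise, while a final projection removes half. For two-valued images with known values and edges of codimension one, on a sufficiently fine grid and with a suitable weight matrix, projected SIRT attains the minimax rate without a stopping rule. In tomography with noise level $\varepsilon$, its mean square error is then $O(\varepsilon^{2/3})$, whereas every linear reconstruction followed by projection has worst-case error at least of order $\varepsilon^{1/2}$.

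**Key words.** projected Landweber iteration, SIRT, semiconvergence, nonnegativity constraints, white noise, minimax rates, tomographic imaging

**AMS subject classifications.** 65F10, 65R32, 62G05

## 1. Introduction

We consider discretized imaging problems

$$Ax\simeq b,\qquad b=A\bar x+\varepsilon\xi, \tag{1.1}$$

where $\xi$ is a standard Gaussian vector and the exact image $\bar x$ lies in a closed convex set $\mathcal C$. A common way to use this prior information is to project onto $\mathcal C$ after each step of a simultaneous iterative reconstruction technique (SIRT). The resulting method is called P-SIRT.

Elfving, Hansen, and Nikazad [9, Fig. 2.1] compared three options: no projection, one projection at the end, and projection in every step. The last was clearly the best. Their theory does not explain this. Their bound for the noise error contains the condition number of the weighted matrix, and the later $\sqrt k$ bound in [15] contains the reciprocal of its smallest nonzero singular value. These bounds, like that of Eicke [8], use only the nonexpansiveness of the projection. They hold equally when there is no constraint, so they cannot show any benefit from one. See [6] for a survey of the deterministic theory.

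Our goal is to prove that the benefit exists and to measure it. There are three results.

1. **The noise error adapts to the image** (Theorem 3.5). Under two smoothing estimates, the number of resolved degrees of freedom is replaced by a weighted count of the cubes that meet a set $\Sigma$. For nonnegativity, $\Sigma$ is the support of $\bar x$. For a two-valued image in a box, it is the set of edges. The algorithm does not know $\Sigma$. The bound has a cross term with the iteration error.
2. **The leading term in tomography** (Theorem 4.3, Corollary 4.4). For the strip model and images of bounded variation whose free values keep away from the bounds, we identify the noise error itself. On an explicit part of the rising branch of the error curve, the mean square errors of the three options are asymptotically in the ratio $1:\frac{1+\alpha}2:\alpha$. Here $\alpha$ is a weighted fraction of the pixels where no bound is active.
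3. **Optimality without stopping** (Theorems 5.1 and 5.2). For two-valued images, with a suitable weight and a fine grid, no reconstruction method has a better worst-case rate than P-SIRT. Every linear method followed by projection loses a power of $\varepsilon$.

That sign constraints can act as a sparsity penalty is known from Donoho et al. [7], Slawski and Hein [18], and Meinshausen [13]. Those papers treat minimizers, mainly for sparse vectors. From [18] we take the idea of dominating the backprojected noise by a positive vector that the data control. We apply it locally and on all scales, which makes it effective for ill-posed problems and extended objects.

Measuring noise on the cone of feasible directions is standard for constrained least squares [1], [2], [5]. Energy inequalities for early-stopped gradient methods are used in [17], [20], mainly for the prediction risk. Mao [12] recovers binary images by box-constrained least squares. The exponents $2/3$ and $1/2$ are familiar for wavelet and linear inversion of the Radon transform [4]; see also [11]. What is new in section 5 is that P-SIRT attains the nonlinear rate, with no penalty and no knowledge of $\varepsilon$.

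Section 2 describes the methods, and sections 3–5 prove the three results in turn. For functions, $\|\cdot\|$ is the $L^2$ norm and $\|\cdot\|_r$ is the $H^r$ norm on the whole space. We write $f\lesssim g$ for $f\le cg$, and $f\asymp g$ for a two-sided estimate. The constants depend only on the fixed parameters named in the assumptions. They never depend on the grid size, the noise level, or the iteration number.

## 2. Projected SIRT methods

Divide $\Omega=[0,1]^d$ into $N^d$ pixels, where $N=2^J\ge2$. Let $X$ be the space of functions that are constant on each pixel and vanish outside $\Omega$, with the $L^2$ inner product. The matrix $A\ne0$ maps $X$ to a finite-dimensional Euclidean space $Y$. Its adjoint $A^*$ is the transpose up to a factor that can be absorbed in the relaxation parameters. Let $M$ be symmetric positive definite on $Y$, and put

$$\|g\|_M^2=\langle Mg,g\rangle,\qquad B=A^*MA,\qquad \zeta=\varepsilon A^*M\xi .$$

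*Algorithm SIRT.* With $\hat x_0=0$, compute
$$\hat x_{k+1}=\hat x_k+\lambda_kA^*M(b-A\hat x_k).$$

*Algorithm P-SIRT.* With $x_0=0$ and the metric projection $P_{\mathcal C}$, compute
$$x_{k+1}=P_{\mathcal C}\big(x_k+\lambda_kA^*M(b-Ax_k)\big).$$

The relaxation parameters are deterministic and satisfy, for a fixed $\kappa\in(0,1]$,

$$0<\lambda_k\le(2-\kappa)/\|B\|. \tag{2.1}$$

This includes constant parameters and the $\Psi_1$- and $\Psi_2$-rules [9, (5.3), (5.4)]. We put $t_k=\sum_{i<k}\lambda_i$.

Let $\bar x_k$ be the P-SIRT iterates for $\varepsilon=0$. The total error, the *iteration error*, and the *noise error* are

$$e_k=x_k-\bar x,\qquad \bar e_k=\bar x_k-\bar x,\qquad z_k=x_k-\bar x_k .$$

We also use the norms

$$|v|_t^2=\|Av\|_M^2+t^{-1}\|v\|^2,\qquad t>0 .$$

Ill-posedness enters through the following estimates for $v\in X$, with $a>0$ and $s\ge0$:

$$\|v\|_{-a}\le c_0\big(\|Av\|_M+N^{-a}\|v\|\big), \tag{H1}$$

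$$\|MAv\|\le c_0\|v\|_{-s}. \tag{H2}$$

The last term in (H1) allows $A$ to be rank deficient. Both estimates hold with $M=I$ and $s=a$ under the classical smoothing condition $\|Av\|\asymp\|v\|_{-a}$ of [16]. We verify them for fully discrete tomography in section 4.1. Note that (H1) gives

$$\|v\|_{-a}\lesssim|v|_\tau\qquad\text{for }0<\tau\le N^{2a}. \tag{2.2}$$

## 3. Analysis of the noise error for P-SIRT

### 3.1. A general convex set

We begin with an energy inequality for one step.

**Lemma 3.1.** *If $v'=v-\lambda_iBv+f$, then*
$$\|v'\|^2+\kappa\lambda_i\|Av'\|_M^2\le\|v\|^2+2\langle f,v'\rangle .$$

*Proof.* With $w=v-v'$ we have
$$\|v\|^2-\|v'\|^2+2\langle f,v'\rangle=\|w\|^2+2\lambda_i\langle Bw,v'\rangle+2\lambda_i\|Av'\|_M^2 .$$
By (2.1), $\|w\|^2\ge\lambda_i(2-\kappa)^{-1}\|Aw\|_M^2$. Completing the square shows that the first two terms on the right sum to at least $-(2-\kappa)\lambda_i\|Av'\|_M^2$. ∎

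Write a step of P-SIRT as
$$x_{i+1}=x_i-\lambda_iBe_i+\lambda_i\zeta-\nu_i ,$$
where $\nu_i$ is the part removed by the projection. Let $\bar\nu_i$ be the corresponding vector for exact data. These vectors are normal to $\mathcal C$ at $x_{i+1}$ and $\bar x_{i+1}$, so

$$\langle\nu_i,e_{i+1}\rangle\ge0,\qquad\langle\nu_i-\bar\nu_i,z_{i+1}\rangle\ge0 . \tag{3.1}$$

Lemma 3.1 gives

$$\|e_{i+1}\|^2+\kappa\lambda_i\|Ae_{i+1}\|_M^2+2\langle\nu_i,e_{i+1}\rangle\le\|e_i\|^2+2\lambda_i\langle\zeta,e_{i+1}\rangle . \tag{3.2}$$

For exact data we also have $\|\bar e_{i+1}\|\le\|(I-\lambda_iB)\bar e_i\|$. Together with (3.2) this yields

$$\kappa\lambda_i\max\big\{\|A\bar e_i\|_M^2,\|A\bar e_{i+1}\|_M^2\big\}\le\|\bar e_i\|^2-\|\bar e_{i+1}\|^2 . \tag{3.3}$$

**Lemma 3.2.** *Let $t=t_k$, $v_0=0$, and $v_{i+1}=v_i-\lambda_iBv_i+f_i$, where the $f_i$ are square integrable random vectors. Suppose that for a random variable $G\ge0$ and numbers $\rho_i\ge0$,*
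$$\mathbb E\langle f_i,v_{i+1}\rangle\le\lambda_i\,\mathbb E\big(G|v_{i+1}|_t\big)+\rho_i,\qquad i<k .$$
*Then $\mathbb E\|v_k\|^2\le4\kappa^{-1}t\,\mathbb EG^2+4\sum_{i<k}\rho_i$.*

*Proof.* Use Lemma 3.1 and
$$2G|v|_t\le\tfrac2\kappa G^2+\tfrac\kappa2\|Av\|_M^2+\tfrac1{2t}\|v\|^2.$$
After summation, $m=\max_{i\le k}\mathbb E\|v_i\|^2$ satisfies $m\le\frac2\kappa t\,\mathbb EG^2+\frac m2+2\sum\rho_i$. ∎

Define

$$G_t=\sup_{0\ne v\in\mathcal C-\bar x}\frac{\langle\zeta,v\rangle_+}{|v|_t},\qquad I_k=t_k^{-1/2}\sum_{i<k}\lambda_i|\bar e_{i+1}|_{t_k}.$$

The first quantity measures the noise in feasible directions only. The second is an averaged iteration error and does not depend on the noise.

**Theorem 3.3.** *For every $A$, every closed convex $\mathcal C\ni\bar x$, and $t=t_k$,*
$$\mathbb E\|x_k-\bar x_k\|^2\le4\kappa^{-1}\,t\,\mathbb EG_t^2+4\big(t\,\mathbb EG_t^2\big)^{1/2}I_k .$$

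*Proof.* Take $v_i=z_i$ and $f_i=\lambda_i\zeta-(\nu_i-\bar\nu_i)$. Since $\bar e_{i+1}$ is deterministic and $\mathbb E\zeta=0$, (3.1) gives
$$\mathbb E\langle f_i,z_{i+1}\rangle\le\lambda_i\mathbb E\langle\zeta,e_{i+1}\rangle\le\lambda_i\mathbb E\big(G_t|z_{i+1}|_t\big)+\lambda_i|\bar e_{i+1}|_t\,\mathbb EG_t .$$
Now apply Lemma 3.2. ∎

*Remark 3.4.* By (3.3), $\|\bar e_k\|\le I_k$. Conversely, suppose that $\|\bar e_i\|\lesssim t_{i+1}^{-r}$ for $i<k$, with $0\le r<1/2$. Choose $2r<r'<1$, multiply (3.3) by $t_{i+1}^{r'}$, and sum by parts. This gives $\sum\lambda_it_{i+1}^{r'}\|A\bar e_{i+1}\|_M^2\lesssim t_k^{r'-2r}$. The Cauchy–Schwarz inequality then gives $I_k\lesssim t_k^{-r}$. Thus $I_k$ inherits these rates from the iteration error.

### 3.2. Bound constraints

From now on,
$$\mathcal C=\{x\in X:0\le x\le U\},\qquad0<U\le\infty .$$
Let $Z_0$, $Z_U$, and $F$ be the unions of the closed pixels on which $\bar x=0$, $\bar x=U$, and $0<\bar x<U$, respectively. Put
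$$\Sigma=F\cup(Z_0\cap Z_U).$$
Let $n_j$ be the least positive number of cubes of side $2^{-j}$ that cover $\Sigma$. For $0\le L\le J$ define

$$\sigma_j^2=\sum_{l=j}^J2^{l(d-2s)},\qquad D_L=\sum_{j=0}^L(1+L-j)\,n_j\,2^{j(2a-d)}\sigma_j^2 .$$

The following is our main estimate.

**Theorem 3.5.** *Assume (H1) and (H2). Let $0\le L\le J$ and $\tau=2^{2aL}$. Then*

$$\mathbb EG_\tau^2\lesssim\varepsilon^2D_L . \tag{3.4}$$

*Consequently, if $0<t_k\le\tau$ and $\eta_k^2=\varepsilon^2t_kD_L$, then*

$$\mathbb E\|x_k-\bar x_k\|^2\lesssim\eta_k^2+\eta_kI_k,\qquad\mathbb E\|x_k-\bar x\|^2\lesssim\eta_k^2+I_k^2 . \tag{3.5}$$

*The constants depend only on $d,a,s,c_0,\kappa$.*

*Proof.* Since $G_t\le G_\tau$ for $t\le\tau$, (3.5) follows from (3.4) and Theorem 3.3. To prove (3.4) we split the noise along a tree of cubes.

*Step 1: Wavelets.* We use a sufficiently smooth orthonormal Daubechies basis of $L^2(\mathbb R^d)$, with the scaling functions counted in level 0. It has the following properties [14]. Each basis function $\psi$ belongs to a dyadic cube $Q$ of side $2^{-j}$, where $j=j(\psi)\ge0$ is its level. At most $2^d$ functions belong to one cube. The function $\psi$ is supported in the concentric cube $KQ$, for a fixed odd integer $K$, and $\|\psi\|_\infty\lesssim2^{jd/2}$. Finally,
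$$\|f\|_r^2\asymp\sum_\psi2^{2rj(\psi)}\langle f,\psi\rangle^2,\qquad|r|\le\max\{a,s\}.$$

Compose $MA$ with the orthogonal projection of $H^{-s}$ onto $X$. By (H2) this gives an extension $T:H^{-s}\to Y$ of norm at most $c_0$. Put $\Xi(f)=\varepsilon\langle\xi,Tf\rangle$. Then $\Xi(f)$ is centered Gaussian with variance at most $c_0^2\varepsilon^2\|f\|_{-s}^2$, and $\Xi(v)=\langle\zeta,v\rangle$ for $v\in X$.

*Step 2: The tree.* Call a dyadic cube $Q$ of level $j\ge0$ *inner* if $j<L$ and $2KQ$ meets $\Sigma$. The parent of an inner cube of positive level is inner. Call the maximal noninner cubes of side at most 1 *leaves*. Every cube of side at most 1 is either inner or contained in exactly one leaf.

We discard the leaves for which $KQ$ misses $\Omega$. The remaining leaves have level at most $L$. The number of inner cubes and leaves of level $j$ is $\lesssim n_j$, since a leaf of positive level has an inner parent.

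If a leaf $Q$ has level $j<L$, the connected set $2KQ\cap\Omega$ misses $\Sigma$. It therefore lies in $Z_0$ or in $Z_U$. Hence there is a sign $\varsigma_Q=\pm1$ such that

$$\varsigma_Qv\ge0\ \text{ on }2KQ\quad\text{for all }v\in\mathcal C-\bar x. \tag{3.6}$$

*Step 3: The noise on a leaf.* Let $P_Q$ be the orthogonal projection onto the wavelets belonging to $Q$ and its subcubes. Define $\zeta_Q\in X$ by $\langle\zeta_Q,v\rangle=\Xi(P_Qv)$. For $v\in X$,
$$\langle\zeta,v\rangle=\langle w_0,v\rangle+\sum_{Q\text{ leaf}}\langle\zeta_Q,v\rangle,\qquad w_0=\sum\Xi(\psi)\psi ,$$
where the last sum is over the wavelets of inner cubes.

The value of $\zeta_Q$ on a pixel $p$ is $\Xi(P_Q\delta_p)$, with $\delta_p=N^d1_p$. Since $KQ$ is aligned with the pixel grid, $\zeta_Q$ vanishes outside $KQ$. On each level $l\le J$, boundedly many wavelets meet $p$, and each has $|\langle\delta_p,\psi\rangle|\lesssim2^{ld/2}$. For a leaf of level $j$ we obtain
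$$\|P_Q\delta_p\|_{-s}^2\lesssim\sum_{l=j}^J2^{l(d-2s)}+2^{-2sJ}\|\delta_p\|^2\lesssim\sigma_j^2 .$$
So each value of $\zeta_Q$ has standard deviation at most $c_1\varepsilon\sigma_j$.

A standard Gaussian variable $Z$ satisfies $\mathbb E(|Z|-y)_+^2\le e^{-y^2/2}$ for $y\ge0$. With the thresholds
$$\vartheta_j=c_1\varepsilon\sigma_j\sqrt{2(2a+1)(L-j)\log2},$$
we therefore have on each pixel

$$\mathbb E(|\zeta_Q|-\vartheta_j)_+^2\lesssim\varepsilon^2\sigma_j^2\,2^{-(2a+1)(L-j)}. \tag{3.7}$$

*Step 4: Domination by smooth functions.* Let $\phi_Q\ge0$ be rescaled copies of one smooth function, equal to 1 on $KQ$ and supported in $2KQ$. For $v\in\mathcal C-\bar x$, (3.6) gives
$$\langle\zeta_Q,v\rangle\le\vartheta_j\varsigma_Q\langle\phi_Q,v\rangle+\big\langle(|\zeta_Q|-\vartheta_j)_+,|v|\big\rangle .$$
For $j=L$ no sign is needed, because $\vartheta_L=0$. Summing over the leaves, put
$$w_1=\sum_Q\vartheta_j\varsigma_Q\phi_Q,\qquad w_2=\sum_Q(|\zeta_Q|-\vartheta_j)_+ .$$
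By (2.2) and $\|v\|\le\sqrt\tau\,|v|_\tau$,
$$G_\tau\lesssim\|w_0\|_a+\|w_1\|_a+\sqrt\tau\,\|w_2\| .$$

*Step 5: The three norms.* Since $\sigma_j^2\ge2^{j(d-2s)}$,
$$\mathbb E\|w_0\|_a^2\lesssim\varepsilon^2\sum_{j<L}n_j2^{2j(a-s)}\le\varepsilon^2D_L .$$

For $w_1$ we use the usual estimate for smooth atoms; cf. [10]. Let $w_{1,j}$ be its level-$j$ part and $m_j^2=n_j2^{-jd}\vartheta_j^2$. On one level the supports have bounded overlap. Thus $\|w_{1,j}\|_r\lesssim2^{jr}m_j$ for integers $r\ge0$, and by interpolation for all $r\ge0$. For $j\le l$,
$$|\langle w_{1,j},w_{1,l}\rangle_{H^a}|\le\|w_{1,j}\|_{2a}\|w_{1,l}\|\lesssim2^{-a(l-j)}(2^{aj}m_j)(2^{al}m_l).$$
Hence $\|w_1\|_a^2\lesssim\sum_j2^{2aj}m_j^2\lesssim\varepsilon^2D_L$.

Finally, $\|w_2\|^2\le2\sum_j2^{L-j}\|w_{2,j}\|^2$ for the level parts $w_{2,j}$. Bounded overlap and (3.7) give
$$\tau\,\mathbb E\|w_2\|^2\lesssim2^{2aL}\sum_{j\le L}n_j2^{-jd}\varepsilon^2\sigma_j^2\,2^{-2a(L-j)}\le\varepsilon^2D_L.\qquad∎$$

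*Remark 3.6.* Let $M=I$ and $s=a>d/2$. Then $D_L\asymp\sum_j(1+L-j)n_j$. Let $1\le t_k\le N^{2a}$ and take the smallest admissible $L$. If $n_j\lesssim2^{jd_0}$ for $j\le L$, with $0<d_0\le d$, then
$$\eta_k^2\lesssim\varepsilon^2\,t_k^{\,1+d_0/(2a)} .$$
The usual variance bound for unprojected Landweber iteration has $d$ in place of $d_0$; cf. [3]. The projection thus replaces the dimension of the domain by that of $\Sigma$. The wavelets and thresholds occur only in the proof.

In the next two sections we use the function $\varsigma\in X$ that equals $1$ on $Z_0$, $-1$ on $Z_U$, and $0$ on $F$. It satisfies

$$\int_{\Omega\setminus F}|v|=\langle\varsigma,v\rangle,\qquad v\in\mathcal C-\bar x. \tag{3.8}$$

We write $\mathrm{TV}$ for the total variation on $\mathbb R^d$.

**Lemma 3.7.** *Assume (H1) with $a\ge1/2$. Let $f\in X$ satisfy $\|f\|_\infty+\mathrm{TV}(f)\lesssim1$, and let $1\le\tau\le N^{2a}$. Then $|\langle f,v\rangle|\le S|v|_\tau$ for all $v\in X$, where $S^2\lesssim\tau^{1-1/(2a)}$ if $a>1/2$, and $S^2\lesssim\log2\tau$ if $a=1/2$.*

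*Proof.* We have $\|f(\cdot+y)-f\|^2\le2\|f\|_\infty\mathrm{TV}(f)|y|$. Averaging over $|y|\le1/\rho$ gives $\int_{|\omega|>\rho}|\hat f|^2\lesssim1/\rho$. Split $f=f_1+f_2$ at the frequency $\rho=\tau^{1/(2a)}$. Then
$$\|f_1\|_a^2\lesssim\sum_{1\le2^j\le\rho}2^{j(2a-1)},\qquad\tau\|f_2\|^2\lesssim\rho^{2a-1}.$$
The claim follows from (2.2). ∎

## 4. Semiconvergence in tomography

### 4.1. The strip model

Let $d=2$, and let $R_\theta v$ be the Radon transform of $v$ for the direction $n_\theta=(\cos\theta,\sin\theta)$. We take $q\ge c_*N$ views $\theta_l=l\pi/q$, $0\le l<q$, where $c_*>0$ is any fixed constant. For small $c_*$ this includes underdetermined systems.

The detector $[-2,2]$ is divided into bins of width $1/N$. The space $Y$ consists of $q$-tuples $g=(g_l)$ of functions that are constant on the bins, with $\|g\|^2=\frac\pi q\sum\|g_l\|^2$. The $l$th component of $Av$ consists of the bin averages of $R_{\theta_l}v$. When $q\asymp N$ and $\|A\bar x\|\asymp1$, a fixed relative noise level as in [9] means $\varepsilon\asymp1/N$.

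For $q$-tuples of functions on $\mathbb R$ put $[g]_r^2=\frac\pi q\sum_l\|g_l\|_{-r}^2$. For $0\le\mu\le1$ define the weight $M_\mu$ by $\|g\|_{M_\mu}=[g]_{\mu/2}$. It applies the low-pass filter $(1+\rho^2)^{-\mu/2}$ to each view and averages over the bins. In particular $M_0=I$.

**Proposition 4.1.** *For $M=M_\mu$, (H1) and (H2) hold with $a=(1+\mu)/2$ and $s=\mu+1/2$. For $M=I$ we have, for $v\in X$ and every pixel $p$,*

$$\Big|\|Av\|^2-\int_0^\pi\|R_\theta v\|^2d\theta\Big|\lesssim N^{-1}\|v\|^2, \tag{4.1}$$

$$\pi N/3\le\|A\delta_p\|^2\le\pi N,\qquad\operatorname{tr}B^2\lesssim\log N . \tag{4.2}$$

*Proof.* Let $0\le r\le1$. For functions supported in $\Omega$, [16, Theorem II.5.1] gives

$$\int_0^\pi\|R_\theta v\|_{-r}^2\,d\theta\asymp\|v\|_{-r-1/2}^2 . \tag{4.3}$$

The Fourier transform of $R_\theta v$ is $\hat v(\rho n_\theta)$. The error of a Riemann sum is at most the step times the integral of the absolute value of the derivative. Applied in $\theta$, this gives, for every bounded even weight $m\ge0$,
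$$\Big|\frac\pi q\sum_l\int m(\rho)|\hat v(\rho n_{\theta_l})|^2d\rho-\int\frac{m(|\omega|)}{|\omega|}|\hat v|^2d\omega\Big|\le\frac\pi q\int m(|\omega|)\big(|\hat v|^2+|\nabla\hat v|^2\big)d\omega .$$
Here $\nabla\hat v$ corresponds to multiplication by the coordinates, which is bounded in $H^{-r}$ for functions supported in $\Omega$.

Put $R^qv=(R_{\theta_l}v)_l$. The choice $m=(1+\rho^2)^{-r}$ shows that $[R^qv]_r^2$ differs from the integral in (4.3) by $O(N^{-1}\|v\|_{-r}^2)$. Splitting the frequencies gives, for every $\gamma>0$,
$$N^{-1}\|v\|_{-r}^2\le\gamma\|v\|_{-r-1/2}^2+\gamma^{-2r}N^{-2r-1}\|v\|^2 .$$

By Poincaré's inequality, the squared error of bin averaging of a function $g$ is $\lesssim\int\min\{1,\rho^2/N^2\}|\hat g|^2$. Taking this weight for $m$ gives $[R^qv-Av]_0^2\lesssim N^{-1}\|v\|^2$. By duality, $[R^qv-Av]_r^2\lesssim N^{-2r-1}\|v\|^2$.

These estimates prove (4.1), since bin averaging is an orthogonal projection. With $\gamma$ small they also give
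$$[Av]_r+N^{-r-1/2}\|v\|\asymp\|v\|_{-r-1/2}+N^{-r-1/2}\|v\|\asymp\|v\|_{-r-1/2}.$$
The last step is the inverse inequality on $X$, obtained by testing against a smooth bump in each pixel. The choice $r=\mu/2$ gives (H1). Since $\|M_\mu g\|\le[g]_\mu$, the choice $r=\mu$ gives (H2).

Each view of $\delta_p$ is nonnegative, has integral 1, and occupies at most three bins. This proves the first part of (4.2). Two pixels with centers $D/N$ apart share a bin in $\lesssim1+q/(1+D)\lesssim q/(1+D)$ views. In the orthonormal basis $\{\delta_p/N\}$ the corresponding entry of $B$ is thus $O(1/(N(1+D)))$. Summing the squares proves the second part. ∎

### 4.2. The iteration error

In the rest of this section $M=I$, so that $a=1/2$. We need the following auxiliary estimate.

**Lemma 4.2.** *Let $\|\bar x\|_\infty+\mathrm{TV}(\bar x)\le\Lambda$ and $2\le t=t_k\le N$. Then*
$$V:=\sum_{i<k}\lambda_i\|\bar e_i\|^2\lesssim\log^2t,\qquad W:=\sum_{i<k}\lambda_i\big(|\bar e_i|_t+|\bar e_{i+1}|_t\big)\lesssim\log^{3/2}t .$$
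*In particular $\|\bar e_k\|^2\lesssim t^{-1}\log^2t$. The same holds for Algorithm SIRT.*

*Proof.* Multiply (3.3) by $1+t_{i+1}$ and sum by parts. Since $\sum\lambda_i/(1+t_{i+1})\le\log(1+t)$, the Cauchy–Schwarz inequality gives

$$W\lesssim\sqrt{(1+V)\log t}. \tag{4.4}$$

Define $H_0$ on $L^2(\Omega)$ by
$$\langle H_0v,v\rangle=\int_0^\pi\|R_\theta v\|^2d\theta=\frac1{2\pi}\int\frac{|\hat v|^2}{|\omega|}\,d\omega .$$
Put $H=H_0+t^{-1}I$ and $|f|_*^2=\langle H^{-1}f,f\rangle$.

We have $H_0=EE^*$, where $E$ is the restriction from the homogeneous space $\dot H^{1/2}(\mathbb R^2)\subset L^4$ to $L^2(\Omega)$, and $\dot H^{1/2}$ has the squared norm
$$\mathcal E(g)=c\iint\frac{|g(y)-g(y')|^2}{|y-y'|^3}\,dy\,dy'$$
with a suitable $c$. Therefore
$$|f|_*^2=\min_g\big(\mathcal E(g)+t\|f-g\|_{L^2(\Omega)}^2\big).$$
Clipping $f$ and $g$ to $[0,U]$ increases neither term; this is the classical contraction property of Dirichlet forms. Hence $|P_{\mathcal C}f|_*\le|f|_*$.

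We have $\|\nabla H_0v\|_{L^2(\Omega)}\lesssim\|v\|$. By Poincaré's inequality on the pixels and (4.1), $\|(B-H_0)v\|\lesssim\|v\|/N$ for $v\in X$. It follows that
$$|(B-H)v|_*\lesssim t^{-1/2}\|v\|,\qquad|Bv|_*\lesssim|v|_t .$$
Expanding $|\bar x_i-\lambda_iB\bar e_i|_*^2$ now gives
$$|\bar x_{i+1}|_*^2\le|\bar x_i|_*^2-2\lambda_i\langle\bar x_i,\bar e_i\rangle+c\lambda_it^{-1/2}|\bar x_i|_*\|\bar e_i\|+c\lambda_i^2|\bar e_i|_t^2 .$$

Here $\langle\bar x_i,\bar e_i\rangle=\|\bar e_i\|^2+\langle\bar x,\bar e_i\rangle$, and Lemma 3.7 bounds the last product. Also $\|B\|\asymp1$, by (H2) and $\|A1_\Omega\|^2\ge\pi/4$, so $\lambda_i|\bar e_i|_t\lesssim1$. Young's inequality yields
$$|\bar x_{i+1}|_*^2+\lambda_i\|\bar e_i\|^2\le(1+c\lambda_i/t)|\bar x_i|_*^2+c\lambda_i\sqrt{\log t}\,|\bar e_i|_t .$$
Since $\bar x_0=0$, Gronwall's inequality gives $V\lesssim W\sqrt{\log t}$. With (4.4) this proves both bounds, and monotonicity gives $t\|\bar e_k\|^2\le V$. The proof is unchanged if the projection is omitted. ∎

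### 4.3. The noise error to leading order

Let $\chi$ be the indicator function of $F$, and put $\varrho=\varepsilon\sqrt N$. By (4.2), each pixel value of $\zeta$ has variance $\asymp\varrho^2$.

**Theorem 4.3.** *Consider the strip model with $M=I$. Let $\|\bar x\|_\infty+\mathrm{TV}(\bar x)\le\Lambda$, and let $\beta\le\bar x\le U-\beta$ on $F$ for a fixed $\beta\in(0,U)$. Then for $2\le t=t_k\le N$,*

$$\mathbb E\|x_k-\bar x_k-t\chi\zeta\|^2\lesssim t^2\varrho^2\Big(\frac tN+t\varrho+\frac1{t^2\varrho}\Big)\log^{5/2}N . \tag{4.5}$$

*The noise error of Algorithm SIRT satisfies the same estimate with $\chi$ replaced by $1$.*

*Proof.* The vectors $v_i=z_i-t_i\chi\zeta$ satisfy the recursion of Lemma 3.2 with
$$f_i=\lambda_i(1-\chi)\zeta-\lambda_it_iB\chi\zeta-(\nu_i-\bar\nu_i).$$
We estimate the product of each term with $v_{i+1}$.

*The noise on the active set.* Inside $\Omega$, the function $\varsigma$ jumps only where $\bar x$ jumps by at least $\beta$. So $\mathrm{TV}(\varsigma)\lesssim1$, and Lemma 3.7 applies with $S^2\lesssim\log t$. Outside $F$ we have $v_{i+1}=e_{i+1}-\bar e_{i+1}$. By (3.8),
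$$\langle(1-\chi)\zeta,v_{i+1}\rangle\le\|\zeta\|_\infty\langle\varsigma,v_{i+1}+2\bar e_{i+1}\rangle\le S\|\zeta\|_\infty\big(|v_{i+1}|_t+2|\bar e_{i+1}|_t\big).$$

*The reprojected noise.* We have $-t_i\langle B\chi\zeta,v_{i+1}\rangle\le t\|A\chi\zeta\|\,|v_{i+1}|_t$.

*Clipping on the free set.* By (3.1),
$$-\langle\nu_i-\bar\nu_i,v_{i+1}\rangle\le t_{i+1}\|\zeta\|_\infty\int_F\big(|\nu_i|+|\bar\nu_i|\big).$$
Pointwise, $\nu_ie_{i+1}\ge0$ everywhere and $\nu_ie_{i+1}\ge\beta|\nu_i|$ on $F$. Multiply (3.2) by $t_{i+1}$ and sum by parts to obtain
$$2\beta\sum_{i<k}t_{i+1}\int_F|\nu_i|\le\sum_{i<k}\lambda_i\big(\|e_i\|^2+2t\|\zeta\|\|e_{i+1}\|\big)\lesssim V+t^3\|\zeta\|^2 .$$
The last step uses the bound $\|z_i\|\le t_i\|\zeta\|$, which follows from nonexpansiveness as in [8]. The same estimate with $\zeta=0$ holds for $\bar\nu_i$.

Lemma 3.2 with $G=S\|\zeta\|_\infty+t\|A\chi\zeta\|$ now gives
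$$\mathbb E\|v_k\|^2\lesssim tS^2\,\mathbb E\|\zeta\|_\infty^2+t^3\,\mathbb E\|A\chi\zeta\|^2+(SW+V)\,\mathbb E\|\zeta\|_\infty+t^3\,\mathbb E\|\zeta\|_\infty^3 .$$
As a maximum of $N^2$ Gaussian variables, $\|\zeta\|_\infty$ has $r$th moment $\lesssim(\varrho\sqrt{\log N})^r$. By (4.2),
$$\mathbb E\|A\chi\zeta\|^2=\varepsilon^2\operatorname{tr}(\chi B\chi B)\lesssim\varrho^2N^{-1}\log N .$$
With Lemma 4.2 we obtain
$$\mathbb E\|v_k\|^2\lesssim\big(t\varrho^2+t^3\varrho^2/N+\varrho+t^3\varrho^3\big)\log^{5/2}N .$$
Since $t\varrho^2\le\varrho+t^3\varrho^3$, this is (4.5). For Algorithm SIRT only the reprojected noise is present. ∎

Put
$$\mathcal N_k=t_k^2\,\mathbb E\|\zeta\|^2,\qquad\alpha=\mathbb E\|\chi\zeta\|^2/\mathbb E\|\zeta\|^2 .$$
Thus $\alpha$ is the share of the squared Frobenius norm of $A$ carried by the free pixels. By (4.2), $|F|/3\le\alpha\le3|F|$.

**Corollary 4.4.** *Under the assumptions of Theorem 4.3, let $N\to\infty$ with $\varepsilon\asymp1/N$, and fix $0<\gamma<1/12$. Uniformly for $N^{1/4+\gamma}\le t_k\le N^{1/2-\gamma}$, the mean square noise errors of SIRT and P-SIRT are $(1+o(1))\mathcal N_k$ and $(\alpha+o(1))\mathcal N_k$. If also $t_k\ge N^{1/3+\gamma}$, then*
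$$\frac{\mathbb E\|\hat x_k-\bar x\|^2}{\mathcal N_k}=1+o(1),\quad\frac{\mathbb E\|P_{\mathcal C}\hat x_k-\bar x\|^2}{\mathcal N_k}=\frac{1+\alpha}2+o(1),\quad\frac{\mathbb E\|x_k-\bar x\|^2}{\mathcal N_k}=\alpha+o(1).$$

*Proof.* We have $\varrho\asymp N^{-1/2}$ and $\mathcal N_k\asymp t_k^2/N$. In the first range the right-hand side of (4.5) is $o(\mathcal N_k)$. In the second range so are the squared iteration errors, by Lemma 4.2. This proves all claims except the one about $P_{\mathcal C}\hat x_k$.

By nonexpansiveness we may replace $P_{\mathcal C}\hat x_k$ by $P_{\mathcal C}(\bar x+t_k\zeta)$. Wherever $t_k|\zeta|\le\beta$, the error of this vector equals $t_k\zeta$ on $F$, $t_k\max\{\zeta,0\}$ on $Z_0$, and $t_k\min\{\zeta,0\}$ on $Z_U$. The remaining values contribute $O(t_k^4\varrho^4)=o(\mathcal N_k)$. The symmetry of $\zeta$ gives the factor $1/2$ outside $F$. ∎

*Remark 4.5.* If $|F|\gtrsim1$, the mean square error of P-SIRT falls to $O(N^{-1/3}\log^2N)$ at $t_k\asymp N^{1/3}$ and later grows like $t_k^2/N$. So semiconvergence does occur, which upper bounds alone cannot show. Also, $\eta_k^2\asymp\mathcal N_k$ for the smallest admissible $L$, so the leading term in Theorem 3.5 has the correct order here.

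## 5. Two-valued images and the choice of the weight

When almost every pixel is at a bound, $\alpha$ tends to zero and the gain is no longer a constant factor. Let $d\ge2$, $U=1$, and $\Lambda\ge1$, and define
$$\mathcal B=\big\{\bar x\in\mathcal C:\ n_j\le\Lambda2^{j(d-1)}\text{ for }0\le j\le J\big\}.$$
These images take the values 0 and 1, except possibly on pixels along the edges. For example, the pixel averages of the indicator function of a Lipschitz domain lie in $\mathcal B$, with $\Lambda$ independent of $N$.

### 5.1. The error of P-SIRT

**Theorem 5.1.** *Assume (H1) and (H2) with*

$$a>\tfrac12,\qquad\tfrac d2<s<a+\tfrac{d-1}2 . \tag{5.1}$$

*Let $a_0=2a-s$, $0<\varepsilon\le1$, and $h=\max\{\varepsilon^{2/(2a_0+d)},1/N\}$. Then for every $\bar x\in\mathcal B$,*
$$\mathbb E\sup_{k:\ t_k\ge h^{-2a}}\|x_k-\bar x\|^2\lesssim h .$$

*Proof.* Choose $L$ with $h\le2^{-L}<2h$, and put $\tau=2^{2aL}$ and $G=G_\tau$. By (5.1), $\sigma_j^2\lesssim2^{j(d-2s)}$ and $D_L\lesssim h^{-(d-1+2a-2s)}$. Since $\varepsilon^2\le h^{4a-2s+d}$, Theorem 3.5 gives
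$$\mathbb EG^2\lesssim h^{2a+1}.$$

The function $\varsigma$ jumps only across faces of the $O(N^{d-1})$ pixels that meet $\Sigma\cup\partial\Omega$. By Lemma 3.7, $\langle\varsigma,v\rangle\le\frac12S|v|_\tau$ with $S^2\asymp h^{1-2a}$. Moreover $|F|\le n_JN^{-d}\le\Lambda h$. Put $u_i=\|e_i\|^2$. As $|e_i|\le1$ pointwise, (3.8) gives

$$u_i\le\tfrac12S|e_i|_\tau+|F| . \tag{5.2}$$

Define
$$u_*=\max\{2|F|,\ 2S^2/\tau,\ 8GS/\kappa\},$$
so that $\mathbb Eu_*\lesssim h$.

Suppose that $u_{i+1}>u_*$, and let $y=|e_{i+1}|_\tau$. By (5.2), $y\ge u_{i+1}/S$. It follows that $u_{i+1}/\tau\le y^2/2$ and $G\le\kappa y/8$. The first of these means $\|Ae_{i+1}\|_M^2\ge y^2/2$. Since $\langle\zeta,e_{i+1}\rangle\le Gy$, (3.2) gives
$$u_i\ge u_{i+1}+\tfrac\kappa4\lambda_iy^2\ge u_{i+1}(1+c\lambda_iu_{i+1}),\qquad c=\frac\kappa{4S^2}.$$
Furthermore,
$$c\lambda_iu_{i+1}^2\le\tfrac\kappa4\lambda_iy^2\le\tfrac\kappa2\lambda_i\|B\|u_{i+1}\le u_{i+1}.$$
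Hence $u_i>u_*$ and $1/u_{i+1}-1/u_i\ge c\lambda_i/2$.

If $u_k>u_*$, backward induction shows that this holds for all $i<k$. Therefore, for every realization of the noise and every $k\ge1$,
$$u_k\le\max\big\{u_*,\ 8S^2/(\kappa t_k)\big\}.$$
For $t_k\ge h^{-2a}$ the second entry is $\lesssim h$. ∎

The supremum is inside the expectation. The iteration can thus be continued indefinitely without losing the rate.

### 5.2. Lower bounds

The first part of the next theorem is a standard application of Assouad's method [11], [19]. The second part shows that a final projection cannot rescue a linear method.

**Theorem 5.2.** *Assume $\|Av\|\le c_0\|v\|_{-a_0}$ on $X$, with $a_0\ge0$. Let $r\ge\max\{a_0,1\}$ be an integer, $\Lambda\ge2^r+2d$, $0<\varepsilon\le1$, and $N\ge2^{r+1}\varepsilon^{-2/(2a_0+d)}$.*

*(i) Every measurable reconstruction $\tilde x(b)$ satisfies*
$$\sup_{\bar x\in\mathcal B}\mathbb E\|\tilde x(b)-\bar x\|^2\gtrsim\varepsilon^{2/(2a_0+d)}.$$

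*(ii) Every linear map $\mathcal L:Y\to X$ satisfies*
$$\sup_{\bar x\in\mathcal B}\mathbb E\|P_{\mathcal C}(\mathcal Lb)-\bar x\|^2\gtrsim\varepsilon^{2/(2a_0+d+1)}.$$

*Proof.* Let $\Theta(y)=\prod_{l=1}^r\operatorname{sign}\sin(2^l\pi y_1)$ on the unit cube, and zero elsewhere. This is the Prouhet–Thue–Morse pattern, which is orthogonal to the polynomials of degree less than $r$. Hence $\int|\omega|^{-2a_0}|\hat\Theta|^2<\infty$.

Let $\ell\in[2^r/N,1]$ be dyadic. The copy $\Theta_Q$ of $\Theta$ on a dyadic cube $Q\subset\Omega$ of side $\ell$ lies in $X$, and by scaling
$$\|A\Theta_Q\|\le c_2\,\ell^{a_0+d/2}.$$
Take the $\ell^{1-d}$ cubes of one layer $\{i\ell\le y_d\le(i+1)\ell\}$, and consider the images
$$\bar x=\sum_Q\tfrac12(1_Q\pm\Theta_Q)$$
for all choices of signs.

These images lie in $\mathcal B$. For $2^{-j}\ge\ell$ the layer is covered by $2^{j(d-1)}$ cubes of side $2^{-j}$. For $2^{-j}<\ell$ the edges in each $Q$ are covered by $(2^r+2d)(2^j\ell)^{d-1}$ such cubes. Changing one sign changes the image by $\pm\Theta_Q$, which has absolute value 1 on $Q$.

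(i) Choose $\ell$ with $\ell\le\varepsilon^{2/(2a_0+d)}<2\ell$. Changing one sign shifts the mean of $b$ by at most $c_2\varepsilon$. The minimum of the two Gaussian densities then has integral bounded below by a positive constant. For every value of $b$, the two squared errors on $Q$ sum to at least $\ell^d/2$. Averaging over the signs and summing over $Q$ gives a mean square error $\gtrsim\ell^{1-d}\ell^d=\ell$.

(ii) Let $\mathcal R$ be the supremum in (ii), and put $h_1=\varepsilon^{2/(2a_0+d+1)}$. Choose $\ell$ with $\ell\le h_1<2\ell$. We may assume $\mathcal R<1/14$.

Let $m(y)$ be the standard deviation of $\varepsilon(\mathcal L\xi)(y)$. The image $\bar x=0$ belongs to $\mathcal B$, and a standard Gaussian variable exceeds 1 with probability greater than $1/7$. Hence
$$\int_\Omega\min\{m^2,1\}\le7\mathcal R .$$
It follows that $m^2\le14\mathcal R$ on at least half of some layer. We use the images built on this layer.

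At a point $y\in Q$ in that half, changing the sign of $Q$ with $\xi$ fixed changes $(\mathcal Lb)(y)$ by at most
$$\varepsilon^{-1}m(y)\|A\Theta_Q\|\le c_2\sqrt{14\mathcal R/h_1}.$$
If the right-hand side exceeds $1/2$, then $\mathcal R\gtrsim h_1$. Otherwise the projected value changes by at most $1/2$, while the true value changes by 1. The mean of the two squared errors at $y$ is then at least $1/16$. Averaging over the signs gives $\mathcal R\ge\ell/32\gtrsim h_1$. ∎

Part (ii) covers $P_{\mathcal C}(\hat x_k)$, and hence also $\hat x_k$, for any weight, relaxation parameters, and stopping index that do not depend on the data. If $\|Av\|\asymp\|v\|_{-a}$ with $a>d/2$, both theorems apply with $M=I$ and $a_0=a$. In tomography the choice $M=I$ violates (5.1), but a mild low-pass filter satisfies it.

**Corollary 5.3.** *Consider the strip model with $M=M_\mu$ for a fixed $\mu\in(\frac12,1)$. Let $\Lambda\ge6$, $0<\varepsilon\le1$, and $N\ge4\varepsilon^{-2/3}$. Then for every $k$ with $t_k\ge\varepsilon^{-2(1+\mu)/3}$,*
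$$\sup_{\bar x\in\mathcal B}\mathbb E\|x_k-\bar x\|^2\asymp\inf_{\tilde x}\sup_{\bar x\in\mathcal B}\mathbb E\|\tilde x(b)-\bar x\|^2\asymp\varepsilon^{2/3},$$
*whereas*
$$\inf_{\mathcal L\text{ linear}}\ \sup_{\bar x\in\mathcal B}\mathbb E\|P_{\mathcal C}(\mathcal Lb)-\bar x\|^2\gtrsim\varepsilon^{1/2}.$$

*Proof.* By Proposition 4.1, $a=(1+\mu)/2$ and $s=\mu+\frac12$. Thus (5.1) holds and $a_0=\frac12$. The assumption on $A$ in Theorem 5.2 is (H2) for $\mu=0$. Apply Theorems 5.1 and 5.2 with $r=1$. ∎

*Remark 5.4.* The weight and the relaxation parameters need not depend on $\varepsilon$, $\Lambda$, or the image. One may take $\mu=3/4$ and $\lambda_k=1/\|B\|$. The optimality refers to the class $\mathcal B$. For the smaller class of images with $C^2$ edges, curvelet methods achieve a faster rate [4].

## Conclusion

Where the exact image lies at a bound, the error of every projected iterate has one sign. The noise there can be dominated by smooth functions, which the data control. Under Sobolev smoothing estimates this gives a bound for the noise error in terms of the free set and the edges. For the classes of tomographic problems treated above, projection in every step gains an explicit factor in the noise error for gray-valued images, and a power of the noise level for two-valued images.

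The analysis requires consistent exact data and relaxation parameters chosen in advance, so it does not cover the DPDS strategy in [9]. For gray-valued images we have compared the noise errors and the rising branches of the error curves. A comparison of their minimum values would also require the exact asymptotics of the iteration error, which we have not obtained.
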